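# On the Limits of Linear Programming Equivalents for Two-Stage Distributionally Robust Semi-Continuous Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bansal and Mehrotra (European J. of Operational Research 279: 296–307, 2019) solve two-stage distributionally robust disjunctive programs by replacing the second stage with a linear programming equivalent. Their equivalent is exponentially large for general semi-continuous programs. It has linear size for the semi-continuous inflow set, where one layer of uncapacitated suppliers serves one customer and may discard surplus. We show that this compactness does not extend, even approximately, to networks with many layers.

For some $\delta>0$ and infinitely many $m$, we construct an acyclic uncapacitated network with $m$ arcs, one customer and an outlet for surplus, together with a family of nonnegative cost vectors. Every cost-independent linear relaxation with at most $2^{m^\delta}$ inequalities underestimates the recourse function by a factor of at least $2^{m^\delta}$ for almost all of these vectors. With high probability, the same loss occurs for every ambiguity set on polynomially many scenarios sampled from the family.

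We also prove three upper bounds for acyclic uncapacitated networks with nonnegative costs. With one customer and no outlet, there is an exact formulation of size $O(m^2)$. In general, a relaxation of size $O(m^2)$ loses a factor of at most $2m^{m+2}$, and a combinatorial algorithm loses at most $m+1$.

*Keywords:* distributionally robust disjunctive programs, semi-continuous network flows, extended formulations, integrality gap, lower bounds

## 1. Introduction

A variable is semi-continuous if it must be zero or at least a given threshold. We study two-stage distributionally robust programs whose second stage is a flow problem in such variables:

$$\min\Big\{c^Tx+\max_{P\in\mathfrak P}\mathbb E_P[\mathcal Q_\omega(x)] : x\in X\Big\},\qquad \mathcal Q_\omega(x):=\min\{g_\omega^Ty: y\in\mathcal K(x)\}. \tag{1}$$

Here $X\subseteq\{0,1\}^p$ is nonempty, and $\mathfrak P$ is a set of distributions on a finite set $\Omega$ of scenarios.

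The set $\mathcal K(x)$ is defined on an acyclic network with arc set $E$, where $m=|E|$. The network has one source without entering arcs, and a set $T$ of sinks without leaving arcs. A *flow* is a vector $y\in\mathbb R^E_+$ that is conserved at all other nodes, which we call intermediate. Then $\mathcal K(x)$ consists of the flows that satisfy

$$\sum_{a\text{ enters }j}y_a\ge d_j,\quad j\in T,\qquad\qquad y_a\in\{0\}\cup[l_a(x),\infty),\quad a\in E. \tag{2}$$

Throughout, we assume that

1. each threshold $l_a(x)$ is a nonnegative constant or a first-stage variable $x_i$;
2. the demands are nonnegative and not all zero, and every sink with positive demand is reachable from the source;
3. $g_\omega\ge0$ for all $\omega\in\Omega$.

An *inflow network* has exactly two sinks, a *customer* and an *outlet* with zero demand. In addition, every intermediate node has a *disposal arc* of threshold zero to the outlet. Thus a node may ship less than it receives, and may be charged for the difference.

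The semi-continuous inflow set in Section 4.2 of Bansal and Mehrotra (2019) is the inflow network with a single layer of intermediate nodes. Their Proposition 1 convexifies it with linearly many inequalities. For other networks, the construction behind their Theorem 4 and Corollary 1 uses one block of variables for each subset of the semi-continuous arcs. We ask how much of this exponential growth can be avoided, possibly at the price of an approximation.

Our main result, Theorem 2, shows that on some inflow networks either the size or the approximation factor must be at least $2^{m^\delta}$, for an absolute constant $\delta>0$. It applies to all linear relaxations that are independent of the costs, with arbitrary auxiliary variables and real coefficients. It needs no complexity assumption.

### 1.1 Motivation and related results

Three lines of work bear on this question.

1) *Semi-continuous flows.* Angulo et al. (2014) introduced the inflow set and derived the formulation that Bansal and Mehrotra use. Krumke and Thielen (2011) proved that, when arcs also have capacities, approximating minimum cost flows with thresholds is NP-hard. Our networks have no capacities, and a factor $m+1$ is attainable in polynomial time (Proposition 2). The exponential loss is therefore a limitation of linear formulations and does not reflect computational hardness.

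2) *Size of linear formulations.* Building on Yannakakis (1991), Fiorini et al. (2015) and Rothvoss (2017) proved exponential lower bounds for exact formulations. The preprint arXiv:2612.35578 (2026) obtains such a bound for knapsack polytopes, with an exponent linear in the number of items. For approximate formulations, known results exclude polynomial factors for clique (Braun et al., 2015; Braverman and Moitra, 2013), and constant factors for constraint satisfaction and vertex cover (Kothari et al., 2017; Bazzi et al., 2019). We know of no earlier result that excludes exponential factors for a minimization problem that can be approximated within a linear factor in polynomial time.

3) *Proof complexity and lifting.* Göös et al. (2022) showed that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponentially large coefficients. Lemma 3 is a dual form of their argument with explicit parameters, and uses the interpolation nodes of Špalek (2008). Lemma 4 follows the strategy of Kothari et al. (2017), with the rectangle decomposition of Göös et al. (2016, 2020). We prove it in full because we need an exponentially small error. The circuit in Section 3.4 is of the type used by Raz and McKenzie (1999). Links between monotone computation and formulations appear in Göös et al. (2018) and Hrubeš (2020).

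The new ingredients are the simulation of monotone circuits by inflow networks (Lemma 5), and its combination with these tools to obtain an exponential gap.

**Remark 1.** The linear programming equivalents of Bansal and Mehrotra do not depend on $g_\omega$, and our lower bound concerns formulations with this property. It says nothing about cuts generated for one particular cost vector. The numbers in our instances are exponentially large, but have polynomial encoding length.

### 1.2 An illustrative example

**Example 1.** Take source $0$, intermediate nodes $1,2,3,4$, and a customer with demand 1.

- The arcs $(0,1)$, $(1,2)$ and $(3,4)$ have thresholds $100$, $10$ and $100$.
- The arcs $(2,3)$, $(0,3)$ and the arc from node 2 to the customer have threshold zero.
- Delivery to the customer and disposal at nodes 2 and 3 cost 1 per unit. Everything else is free.

Every solution uses $(1,2)$, and hence $(0,1)$. A solution of cost 1 sends the nine surplus units from node 2 to node 3, adds 91 units from the source, and discards all 100 at node 4. A solution that avoids $(3,4)$ costs at least 10.

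So the arc $(1,2)$ forces a cheap solution to open two arcs with larger thresholds, one upstream and one downstream. It acts as an AND gate, while a choice between routes acts as an OR gate. □

### 1.3 Organization of this paper

Section 2 collects definitions and known facts. Section 3 proves the lower bound and applies it to problem (1). Section 4 gives the upper bounds, and Section 5 concludes.

## 2. Necessary Background

We write $[k]=\{1,\dots,k\}$. The *value* $|y|$ of a flow is the amount leaving the source. Every flow in an acyclic network is a sum of at most $m$ flows along source–sink paths. In particular, $y_a\le|y|$ for every arc $a$.

### 2.1 Linear relaxations

**Definition 1.** A *linear relaxation* of $\mathcal K\subseteq\mathbb R^E_+$ is a polyhedron $\mathcal R$, in the variables $y$ and any auxiliary variables, whose projection onto $y$ contains $\mathcal K$. Its *size* is its number of inequalities; equations are not counted. We write $\mathrm{val}_{\mathcal R}(g)$ for the infimum of $g^Ty$ over $\mathcal R$.

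A formulation that is linear in $x$ as well gives such a relaxation, of no larger size, for each fixed $x$.

**Lemma 1** (Yannakakis, 1991). *Let $\mathcal R$ be a linear relaxation of $\mathcal K$ with $r$ inequalities, including $y\ge0$. There are nonnegative functions $\sigma_i,\pi_i$ such that*

$$g^Ty-\mathrm{val}_{\mathcal R}(g)=\sum_{i=1}^r\sigma_i(y)\pi_i(g)\qquad\text{for all }y\in\mathcal K,\ g\ge0.$$

*Proof.* Let $\sigma_i(y)$ be the slack of inequality $i$ at a fixed lift of $y$ to $\mathcal R$. Let $\pi_i(g)$ be its multiplier in an optimal dual solution for $g$. The identity follows from strong duality. □

### 2.2 Characters and moments

Let $\Sigma$ be an alphabet whose size is a power of two, identified with a vector space over $\mathbb F_2$, and let $U$ be a finite set. The characters of $\Sigma^U$ are the $\pm1$-valued products $\chi(z)=\prod_{u\in U}\chi_u(z_u)$ of characters of $\Sigma$. They form an orthonormal basis under the uniform distribution.

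The *support* of $\chi$ is $\{u:\chi_u\not\equiv1\}$, and $|\chi|$ denotes its size. A function that depends only on the coordinates in $I$ is a linear combination of characters supported in $I$.

**Theorem 1** (Bonami, 1970; see O'Donnell, 2014, Theorem 9.21). *If $F$ is a polynomial of degree at most $j$ in independent uniform $\pm1$ variables and $q\ge2$, then $\|F\|_q\le(q-1)^{j/2}\|F\|_2$.*

## 3. Lower Bound for Inflow Networks

**Theorem 2** (Lower Bound Result). *For every sufficiently large power of two $D$, there is an inflow network with $m=O(D^{360})$ arcs, unit demand, constant thresholds and feasible set $\mathcal K$, and there is a finite family $\{g_\omega\}_{\omega\in\Theta}$ of nonnegative cost vectors, with the following properties.*

*(a) $\min\{g_\omega^Ty:y\in\mathcal K\}\ge1$ for every $\omega\in\Theta$.*

*(b) Every linear relaxation $\mathcal R$ of $\mathcal K$ of size at most $2^D$ satisfies*

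$$\frac1{|\Theta|}\sum_{\omega\in\Theta}\max\{0,\mathrm{val}_{\mathcal R}(g_\omega)\}\le5\cdot2^{-D}.$$

*Each threshold and each cost is rational, with encoding length polynomial in $D$.*

We start from a search problem in which every labeling has a violation, and construct a signed distribution under which violations are exponentially rare. We then transfer this distribution to a form that small relaxations cannot refute. Finally, we encode the search problem in a network.

### 3.1 A signed distribution for a pointer problem

Put $S=16D^2$ and $n=2DS$. Let $U$ be a grid of *cells* with $(D+1)(D+2)$ rows and $n$ columns, and let $u_0$ be its top left cell.

The alphabet $\Sigma$ has $2n$ symbols: the *pointers* $1,\dots,n$, and $n$ *idle* symbols, one of which is denoted by $\bot$. In a labeling $z\in\Sigma^U$, a cell with pointer $i$ points to the cell in column $i$ of the next row. Let $V(z)$ be the total number of violations of the following three kinds:

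- $u_0$ is idle;
- a cell points to an idle cell;
- a cell in the bottom row holds a pointer.

Following the pointers from $u_0$ shows that $V(z)\ge1$. Also, $V(z)\le|U|+1$, and $V$ is a sum of functions of at most two cells each.

**Lemma 2.** *There are reals $\lambda_1,\dots,\lambda_S$ with $\|\lambda\|_1\le1/4$ such that $F(1)=\sum_s\lambda_sF(s)$ for every univariate polynomial $F$ of degree at most $D$ with $F(0)=0$.*

*Proof.* Use Lagrange interpolation at the nodes $16j^2$, $j=0,\dots,D$, and give weight zero to all other $s$. The node $0$ contributes nothing. For $j\ge1$,

$$|\lambda_{16j^2}|=\frac1{16j^2}\prod_{i\in[D]\setminus\{j\}}\frac{16i^2-1}{16|i^2-j^2|}\le\frac1{16j^2}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac1{8j^2}.$$

These bounds sum to less than $\pi^2/48<1/4$. □

**Lemma 3.** *There is a linear functional $\tilde{\mathbb E}$ on the functions $\Sigma^U\to\mathbb R$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[V]\le2^{-D}$, and $\tilde{\mathbb E}[f]\ge0$ for every nonnegative $f$ that depends on at most $D$ cells.*

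*Proof.* Divide the rows into $D+1$ consecutive *bands* of $D+2$ rows. Divide each band into $2D$ *blocks* of $S$ consecutive columns. The *corner* of a block is its top left cell.

To *fill a block with $s$ paths towards a cell $w$*, proceed as follows. Choose a uniform $s$-subset $A_1\subseteq[S]$ containing 1, and independent uniform permutations $\tau_1,\dots,\tau_{D+1}$ of $[S]$. Put $A_{r+1}=\tau_r(A_r)$. For $i\in A_r$, the cell $(r,i)$ of the block points to $(r+1,\tau_r(i))$ if $r\le D+1$, and to $w$ if $r=D+2$.

For $t\in[D+1]$ and $s\in[S]$, define a distribution $\mu_{t,s}$ on labelings.

- Let $B_1$ be the block containing $u_0$. Choose blocks $B_2,\dots,B_{D+1}$ independently and uniformly in their bands.
- Draw $s_1,\dots,s_{t-1}$ independently from the distribution $(|\lambda_i|/\|\lambda\|_1)_{i\in[S]}$, and put $s_t=s$.
- For each $h\le t$, independently fill $B_h$ with $s_h$ paths towards the corner of $B_{h+1}$. If $h=D+1$, use pointer 1 in the bottom row.
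- Label all remaining cells $\bot$.

Under $\mu_{t,s}$ we always have $V=s$. Consider the signed measure

$$\nu=\sum_{t=1}^D2^{1-t}\Big(\mu_{t,1}-\sum_s\lambda_s\mu_{t,s}\Big)+2^{-D}\mu_{D+1,1}.$$

Lemma 2 gives $\sum_s\lambda_ss=1$, so $\int V\,d\nu=2^{-D}$.

Fix an event $C=\{z_I=\alpha\}$ with $|I|\le D$. Write $a_t=\mu_{t,1}(C)$ and $b_t=\sum_s\lambda_s\mu_{t,s}(C)$. We say that $C$ *exposes* band $t$ if it requires some cell in the last row of that band to hold a pointer.

*Claim 1. If $C$ exposes band $t\le D$, then $a_t=b_t$.*

By Lemma 2, it suffices to show that $s\mapsto\mu_{t,s}(C)$ agrees on $[S]$ with a polynomial of degree at most $D$ that vanishes at 0. Condition on the blocks and on the fillings of earlier bands, whose law does not depend on $s$. If $C$ fails outside $B_t$, its conditional probability is zero for all $s$.

Otherwise, some row $r\le D+1$ of $B_t$ contains no cell of $I$. The rows above it are determined by $A_1,\tau_1,\dots,\tau_{r-1}$. The rows below it are determined by $A_{r+1},\tau_{r+1},\dots,\tau_{D+1}$. Condition also on all permutations except $\tau_r$. Then $A_{r+1}$ is a uniform $s$-subset independent of $A_1$.

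Now $C$ is either impossible for all $s$, or it says the following: $A_1\setminus\{1\}$ contains $i$ specified columns and avoids $j$ others, while $A_{r+1}$ contains $i'$ specified columns and avoids $j'$ others. Here $i+j+i'+j'\le D$, and $i'\ge1$ because band $t$ is exposed. In falling factorials, this event has probability

$$\frac{(s-1)_i\,(S-s)_j}{(S-1)_{i+j}}\cdot\frac{(s)_{i'}\,(S-s)_{j'}}{(S)_{i'+j'}}.$$

This is a polynomial of the required kind. Averaging over the conditioning proves the claim.

*Claim 2. If $C$ does not expose band $t\le D$, then $b_t\le a_{t+1}/2$.*

Draw $z$ from the mixture $\sum_s|\lambda_s|\mu_{t,s}/\|\lambda\|_1$. Obtain $z'$ by also filling $B_{t+1}$ with one path, so that $z'$ has law $\mu_{t+1,1}$.

The choice of $B_{t+1}$ affects $z$ only through the values of the pointers in the last row of band $t$. Since $C$ prescribes only idle symbols in that row, the event $z\in C$ is independent of $B_{t+1}$. With probability at least $1/2$, the block $B_{t+1}$ contains no cell of $I$, and then $z'_I=z_I$. Hence $a_{t+1}\ge\frac12\Pr[z\in C]$. On the other hand, $b_t\le\|\lambda\|_1\Pr[z\in C]\le\frac14\Pr[z\in C]$. This proves the claim.

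Let $t^*$ be the last exposed band among $1,\dots,D$, with $t^*=0$ if there is none. For $t<t^*$ we have $a_t=b_t=0$, because band $t^*$ is idle under every $\mu_{t,s}$. The two claims therefore give

$$\nu(C)=\sum_{t=t^*+1}^D2^{1-t}(a_t-b_t)+2^{-D}a_{D+1}\ \ge\ 2^{-t^*}a_{t^*+1}\ \ge\ 0.$$

For $I=\emptyset$, this shows that $\nu$ has total mass at least 1. Define $\tilde{\mathbb E}[f]=\int f\,d\nu\,/\,\nu(\Sigma^U)$. □

### 3.2 From few cells to rectangles

Put $\Lambda=|U||\Sigma|$, which has order $D^8$, and $k=\Lambda^{22}$. A *selector* is a vector $\xi\in\Xi:=[k]^U$. A *table* is an array $\omega\in\Theta:=\Sigma^{U\times[k]}$. Together they define the labeling $\omega[\xi]=(\omega_{u,\xi_u})_{u\in U}$. Unless stated otherwise, expectations and probabilities are uniform.

Define

$$\rho(z)=\sum_{|\chi|\le D}\tilde{\mathbb E}[\chi]\,\chi(z),\qquad\Phi(M)=\mathbb E_{\xi,\omega}\big[\rho(\omega[\xi])\,M(\xi,\omega)\big]$$

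for functions $M$ on $\Xi\times\Theta$. There are at most $\Lambda^j$ characters with $|\chi|\le j$, and Lemma 3 gives $|\tilde{\mathbb E}[\chi]|\le1$ for $|\chi|\le D$. Hence

$$|\rho|\le\Lambda^D,\qquad\mathbb E_z[\rho f]=\tilde{\mathbb E}[f]\quad\text{whenever }f\text{ depends on at most }D\text{ cells}. \tag{3}$$

**Lemma 4.** *Let $D$ be sufficiently large. For all $G\subseteq\Xi$ and $H\subseteq\Theta$,*

$$\Phi(\mathbf 1_{G\times H})\ge-3\Lambda^{-D}\qquad\text{and}\qquad\Phi(\mathbf 1_{\Xi\times H})\ge\tfrac12\Pr[H]-3\Lambda^{-D}.$$

*Proof.* We partition the rectangle $G\times H$ and estimate each piece.

*Step 1: the partition.* Start with the remainder $G_0=G$, and repeat the following while $\Pr[G_0]>k^{-D/4}$. Choose an inclusion-maximal $I\subseteq U$ for which some $\beta\in[k]^I$ is taken by at least a fraction $k^{-|I|/2}$ of $G_0$. Such a set exists because the empty set qualifies. Remove the part $G'=\{\xi\in G_0:\xi_I=\beta\}$ from $G_0$.

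Since $k^{-|I|}\ge\Pr[G']>k^{-|I|/2-D/4}$, we have $|I|\le D/2$. By maximality,

$$\Pr_{\xi\in G'}[\xi_J=\beta']\le k^{-|J|/2}\qquad\text{for all }J\subseteq U\setminus I,\ \beta'\in[k]^J. \tag{4}$$

For each part $G'$, split $H$ into the sets

$$H_\alpha=\{\omega\in H:\omega_{u,\beta_u}=\alpha_u\text{ for all }u\in I\},\qquad\alpha\in\Sigma^I.$$

Call $H_\alpha$ *light* if $\Pr[H_\alpha]<\Lambda^{-3D}$, and *heavy* otherwise.

By (3), the final remainder contributes at least $-k^{-D/4}\Lambda^D\ge-\Lambda^{-D}$ to $\Phi$. All light pieces together contribute at least $-|\Sigma|^{D/2}\Lambda^{-3D}\Lambda^D\ge-\Lambda^{-D}$.

*Step 2: characters on a heavy piece.* Let $(\xi,\omega)$ be uniform on a heavy piece $G'\times H_\alpha$. For $\chi$ supported outside $I$, put $h_\chi=\mathbb E[\chi(\omega[\xi])]$. Suppose that $\chi$ has support $J$ with $j=|J|\ge1$. Then $h_\chi$ is the average over $H_\alpha$ of

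$$F(\omega)=\sum_{\beta'\in[k]^J}\Pr_{\xi\in G'}[\xi_J=\beta']\prod_{u\in J}\chi_u(\omega_{u,\beta'_u}).$$

For $\omega$ uniform on $\Theta$, the variables $\chi_u(\omega_{u,i})$ with $(u,i)\in J\times[k]$ are independent uniform signs. In these variables $F$ has degree $j$, and $\|F\|_2^2\le k^{-j/2}$ by (4).

Take $q=3D\log_2\Lambda$, so that $4q\le\Lambda$ for large $D$. Hölder's inequality and Theorem 1 give

$$|h_\chi|\le\Pr[H_\alpha]^{-1/q}\|F\|_q\le2q^{j/2}k^{-j/4}\le\Lambda^{-5j}. \tag{5}$$

*Step 3: the contribution of a heavy piece.* Let $C=\{z_I=\alpha\}$. On the piece, the labeling $\omega[\xi]$ has density $|\Sigma|^{|I|}\mathbf 1_C\sum_\chi h_\chi\chi$ with respect to the uniform distribution. The sum is over the characters supported outside $I$. Therefore

$$\mathbb E\big[\rho(\omega[\xi])\mid G'\times H_\alpha\big]=\sum_\chi h_\chi\,|\Sigma|^{|I|}\,\mathbb E_z[\rho\,\mathbf 1_C\,\chi].$$

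If $|\chi|\le D/2$, then $\mathbf 1_C\chi$ depends on at most $D$ cells. By (3), $\mathbb E_z[\rho\mathbf 1_C\chi]=\tilde{\mathbb E}[\mathbf 1_C\chi]$. Lemma 3, applied to $\mathbf 1_C(1\pm\chi)$, bounds the absolute value of this number by $\tilde{\mathbb E}[\mathbf 1_C]$. If $|\chi|>D/2$, we use $|\Sigma|^{|I|}\,|\mathbb E_z[\rho\mathbf 1_C\chi]|\le\Lambda^D$.

The trivial character has $h_\chi=1$. By (5), $\sum_{|\chi|=j}|h_\chi|\le\Lambda^{-4j}$ for $j\ge1$. Hence

$$\begin{aligned}
\mathbb E\big[\rho(\omega[\xi])\mid G'\times H_\alpha\big]
&\ge|\Sigma|^{|I|}\,\tilde{\mathbb E}[\mathbf 1_C]\Big(1-\sum_{j\ge1}\Lambda^{-4j}\Big)-\Lambda^D\sum_{j>D/2}\Lambda^{-4j}\\
&\ge\tfrac12\tilde{\mathbb E}[\mathbf 1_C]-\Lambda^{-D}.
\end{aligned} \tag{6}$$

So the heavy pieces together contribute at least $-\Lambda^{-D}$. This proves the first inequality.

For the second inequality, note that $G'=\Xi$ satisfies (4) with $I=\emptyset$. If $H$ is heavy, apply (6) with $\tilde{\mathbb E}[\mathbf 1_C]=1$. If $H$ is light, then $\Phi(\mathbf 1_{\Xi\times H})\ge-\Lambda^{-2D}\ge\frac12\Pr[H]-3\Lambda^{-D}$. □

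### 3.3 Inflow networks simulate monotone circuits

Consider a circuit made of inputs, OR gates, and AND gates with two children. Number its gates, including the inputs, so that the output is gate 1 and children have larger numbers than their parents.

For an OR gate $\gamma$, let $L(\gamma)=R(\gamma)$ be its set of children. For an AND gate, let $L(\gamma)$ and $R(\gamma)$ consist of its first and its second child, respectively. In both cases, $\gamma$ is true if and only if each of the two sets contains a true gate. A set of inputs is *satisfying* if the output is true when exactly these inputs are true.

**Lemma 5.** *For every such circuit there is an inflow network, whose number $m$ of arcs is linear in the number of gates and wires, with the following property. For every integer $K\ge3$, one can choose constant thresholds, a cost vector $g^B\ge0$ for each set $B$ of inputs, and a feasible flow $y^A$ for each satisfying set $A$, such that*

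*(a) if the complement of $B$ is not satisfying, then every feasible flow costs at least 1 under $g^B$;*

*(b) $0\le(g^B)^Ty^A-2|A\cap B|\le3m^2/K$ for all such $A$ and all $B$.*

*Proof.* For each gate $\gamma$, create two *gate arcs* $a^-_\gamma$ and $a^+_\gamma$, each with its own two end nodes and with threshold $K^\gamma$. All other arcs have threshold zero, and some of them receive a *rank*.

- For every non-input $\gamma$ and $\gamma'\in L(\gamma)$, join the head of $a^-_{\gamma'}$ to the tails of both $a^\pm_\gamma$. For every $\gamma'\in R(\gamma)$, join the heads of both $a^\pm_\gamma$ to the tail of $a^+_{\gamma'}$. These arcs have rank $\gamma$.
- Join the source to the tails of the gate arcs of all inputs. These arcs have no rank.
- Join the head of $a_1^-$ to the customer, whose demand is 1. This arc has rank 0.
- Add all disposal arcs. Those at the heads of the gate arcs of inputs have no rank, and the others have rank 0.

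The network is acyclic, as the order $\dots,a^-_2,a^-_1,a^+_1,a^+_2,\dots$ shows. Under $g^B$, an arc of rank $r$ costs $mK^{-r-1}$ per unit, the gate arcs of an input $\gamma\in B$ cost $K^{-\gamma}$, and all other arcs are free.

*(a)* Suppose that a feasible flow costs less than 1. Then every arc of rank $r$ carries less than $K^{r+1}/m$. Let exactly the inputs outside $B$ be true. We show, by downward induction on $\gamma$, that $\gamma$ is true whenever one of its gate arcs carries flow.

This holds for inputs, since using a gate arc of an input in $B$ costs at least 1. Now let $\gamma$ be a non-input with a used gate arc, which carries at least $K^\gamma$.

Some arc entering its tail carries at least $K^\gamma/m$. All arcs entering that tail have rank at most $\gamma$, so this one has rank exactly $\gamma$. It therefore leaves the head of $a^-_{\gamma'}$ for some $\gamma'\in L(\gamma)$. That head is entered only by $a^-_{\gamma'}$, so this gate arc is used.

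Likewise, some arc leaving the head carries at least $K^\gamma/m$, and must have rank $\gamma$. It enters the tail of $a^+_{\gamma''}$ for some $\gamma''\in R(\gamma)$. That tail is left only by $a^+_{\gamma''}$ and by a disposal arc, which carries less than $K/m$. So $a^+_{\gamma''}$ is used.

By induction, $\gamma'$ and $\gamma''$ are true, and hence so is $\gamma$. The demand forces $a_1^-$ to be used, so the output is true. This contradicts the hypothesis on $B$.

*(b)* Let exactly the inputs in $A$ be true. Extend each gate arc of each true gate $\gamma$ to a path *of index $\gamma$*, as follows. Going backward, repeatedly move to the arc $a^-$ of a true child in $L(\cdot)$ until an input is reached, and then go to the source. Going forward, repeatedly move to the arc $a^+$ of a true child in $R(\cdot)$ until an input is reached, and then take its free disposal arc.

Send $K^\gamma$ units along this path. Also send one unit to the customer, along a path of index 0 obtained by extending $a_1^-$ backward. Let $y^A$ be the sum of these flows. It is feasible: the gate arcs of false gates are unused, and every other gate arc reaches its threshold through its own path.

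The paths of index at most $r$ carry at most $1+2(K+\dots+K^r)\le3K^r$ in total. An arc of rank $r$ lies only on such paths, so it contributes at most $3m/K$ to the cost. A gate arc of an input $\gamma\in A\cap B$ carries between $K^\gamma$ and $K^\gamma+3K^{\gamma-1}$, so it contributes between $1$ and $1+3/K$. Summing over all arcs proves (b). □

### 3.4 Proof of the lower bound

*Proof of Theorem 2.* We apply Lemma 5 to a circuit with three kinds of inputs, where $i,j\in[k]$:

- $e_i$;
- $e_{u,i,v,j}$, for each cell $u$ and each cell $v$ in the next row;
- $e_{u,i}$, for each cell $u$ in the bottom row.

Put $\Gamma_{u,i}=e_{u,i}$ for $u$ in the bottom row. For the other cells and for the output, put

$$\Gamma_{u,i}=\bigwedge_{v\text{ in the next row}}\ \bigvee_{j\in[k]}\big(e_{u,i,v,j}\wedge\Gamma_{v,j}\big),\qquad\text{output}=\bigvee_{i\in[k]}\big(e_i\wedge\Gamma_{u_0,i}\big).$$

Write each large conjunction as a chain of AND gates. The circuit then has $O(|U|nk^2)=O(\Lambda^{45})$ gates and wires, so $m=O(D^{360})$. Take $K=3m^2\Lambda^{2D}$. All thresholds and costs have encoding length polynomial in $D$.

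For a selector $\xi$, let $A(\xi)$ consist of $e_{\xi_{u_0}}$, all $e_{u,\xi_u,v,\xi_v}$, and all $e_{u,\xi_u}$. This set makes every $\Gamma_{u,\xi_u}$ true, so it is satisfying.

For a table $\omega$, let $B(\omega)$ consist of the inputs that record violations:

- $e_i$, if $\omega_{u_0,i}$ is idle;
- $e_{u,i,v,j}$, if $\omega_{u,i}$ points to $v$ and $\omega_{v,j}$ is idle;
- $e_{u,i}$, if $\omega_{u,i}$ is a pointer.

Then $|A(\xi)\cap B(\omega)|=V(\omega[\xi])$. Put $g_\omega=g^{B(\omega)}$.

*(a)* Let exactly the inputs outside $B(\omega)$ be true. We claim that $\omega_{u,i}$ is idle whenever $\Gamma_{u,i}$ is true. This is immediate in the bottom row, and we proceed upward.

Suppose that $\Gamma_{u,i}$ is true and that $\omega_{u,i}$ points to $v$. Then $e_{u,i,v,j}$ and $\Gamma_{v,j}$ are true for some $j$. By induction $\omega_{v,j}$ is idle, so $e_{u,i,v,j}\in B(\omega)$, a contradiction.

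It follows that $e_i$ and $\Gamma_{u_0,i}$ are never both true. So the output is false, and Lemma 5(a) applies.

*(b)* Add the inequalities $y\ge0$ to $\mathcal R$, and let $W(\omega)$ be the resulting optimal value for $g_\omega$. Then $W(\omega)\ge\max\{0,\mathrm{val}_{\mathcal R}(g_\omega)\}$, so it suffices to bound $\mathbb E[W]$.

Put $M(\xi,\omega)=g_\omega^Ty^{A(\xi)}$. By Lemma 5(b),

$$0\le M(\xi,\omega)-2V(\omega[\xi])\le\Lambda^{-2D}.$$

In particular, $0\le W\le M\le2|U|+3\le\Lambda$. Since $\omega[\xi]$ is uniform on $\Sigma^U$, (3) and Lemma 3 give

$$\Phi(M)\le2\tilde{\mathbb E}[V]+\Lambda^{-D}\le2^{1-D}+\Lambda^{-D}. \tag{7}$$

We now use the hyperplane separation argument, as in Rothvoss (2017). By Lemma 1, $M-W$ is a sum of at most $2^D+m$ products $\sigma(\xi)\pi(\omega)$ of nonnegative functions. Each product is at most $\Lambda$ everywhere, so $(\max\sigma)(\max\pi)\le\Lambda$. Moreover,

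$$\sigma(\xi)\pi(\omega)=\int_0^{\max\sigma}\!\!\int_0^{\max\pi}\mathbf 1[\sigma(\xi)>s]\,\mathbf 1[\pi(\omega)>t]\,dt\,ds.$$

The first inequality of Lemma 4 therefore yields

$$\Phi(M)-\Phi(W)\ge-3(2^D+m)\Lambda^{1-D}. \tag{8}$$

Similarly, $W=\int_0^\Lambda\mathbf 1[W>t]\,dt$, so the second inequality of Lemma 4 yields

$$\Phi(W)\ge\tfrac12\mathbb E[W]-3\Lambda^{1-D}. \tag{9}$$

Combining (7)–(9), we obtain

$$\mathbb E[W]\le4\cdot2^{-D}+2\Lambda^{-D}+6(2^D+m+1)\Lambda^{1-D}.$$

Since $m=O(\Lambda^{45})$ and $\Lambda\to\infty$, the right-hand side is at most $5\cdot2^{-D}$ for large $D$. □

**Corollary 1.** *Consider (1) with $c=0$ and the network of Theorem 2. Replace the second stage of each scenario by a linear relaxation of size at most $2^D$, possibly parametric in $x$. Then draw the cost vector of each scenario uniformly from $\{g_\omega\}_{\omega\in\Theta}$. With probability at least $1-5|\Omega|2^{-D/2}$, the following holds for all ambiguity sets $\mathfrak P$ simultaneously: the optimal value of (1) is at least 1, and that of the relaxed problem is at most $2^{-D/2}$.*

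*Proof.* The first bound follows from Theorem 2(a). For the second, fix any $x\in X$. By Theorem 2(b) and Markov's inequality, the relaxed recourse value of a scenario at $x$ exceeds $2^{-D/2}$ with probability at most $5\cdot2^{-D/2}$. Take a union bound over $\Omega$. □

Since $m=O(D^{360})$, the statements in the abstract hold with $\delta=1/361$.

## 4. Upper Bounds for Two-Stage Semi-Continuous Network Flow Problems

This section shows that Theorem 2 needs the outlet, and that a small relaxation always keeps the loss below a function of $m$ alone. It also shows that the loss is specific to linear formulations.

### 4.1 Linear programming equivalent for networks with one sink

Suppose that there is a single sink, with demand $d>0$. Let $\mathcal T$ consist of $d$, of all constant thresholds larger than $d$, and of 1 if $d<1$. Introduce flows $\psi$ and $\phi^\tau$, $\tau\in\mathcal T$, subject to

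$$\begin{aligned}
&y=\psi+\sum_{\tau\in\mathcal T}\tau\phi^\tau,\qquad\sum_{\tau\in\mathcal T}|\phi^\tau|=1,\\
&\phi^\tau_a=0\quad\text{if }l_a\text{ is a constant larger than }\tau,\\
&\phi^\tau_a\le1-x_i\quad\text{if }l_a(x)=x_i\text{ and }\tau<1.
\end{aligned} \tag{10}$$

**Theorem 3.** *For an acyclic network with one sink, (10) has size $O(m^2)$. For every $x\in X$, its projection onto $y$ is the closed convex hull of $\mathcal K(x)$.*

*Proof.* The size bound holds because $|\mathcal T|\le m+2$.

Let $y\in\mathcal K(x)$, and let $\tau$ be the largest element of $\mathcal T$ that is at most $|y|$. Every used arc has $l_a(x)\le y_a\le|y|$, and hence $l_a(x)\le\tau$. So (10) holds with $\phi^\tau=y/|y|$, $\psi=(1-\tau/|y|)y$, and all other flows zero. The projection is a polyhedron, so it contains the closed convex hull.

Conversely, each $\phi^\tau$ decomposes into paths whose thresholds are at most $\tau$. Sending $\tau$ units along such a path is feasible. Thus $y'=\sum_\tau\tau\phi^\tau$ lies in $\mathrm{conv}\,\mathcal K(x)$. If $\psi\ne0$, then $t\psi$ is feasible for all large $t$. Hence $(1-1/t)y'+\psi$ lies in the convex hull, and it tends to $y$ as $t\to\infty$. □

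### 4.2 Approximations for networks with several sinks

**Proposition 1.** *For every acyclic network there is a system of size $O(m^2)$, linear in $x$ and the other variables, that gives for each $x\in X$ a linear relaxation $\mathcal R(x)$ of $\mathcal K(x)$ with*

$$\min\{g^Ty:y\in\mathcal K(x)\}\le2m^{m+2}\,\mathrm{val}_{\mathcal R(x)}(g)\qquad\text{for all }g\ge0.$$

*Proof.* Use variables $y\ge0$ and $w\in[0,1]^E$, and the following flows.

- For each sink $j$ with $d_j>0$, take a unit flow $\phi^j$ from the source to $j$, with $\phi^j\le w$ and $d_j\phi^j\le y$.
- For each arc $a$, take a flow $\phi^a$ with $|\phi^a|=\phi^a_a=w_a$, $\phi^a\le w$ and $l_a(x)\phi^a\le y$.

If $l_a(x)=x_i$, write the last constraint as $\phi^a-(1-x_i)\mathbf 1\le y$, which is equivalent for binary $x_i$.

This is a relaxation. Given a feasible $y$, let $w$ indicate its support, and decompose $y$ into paths. Obtain $\phi^j$ from the paths that end at $j$, and $\phi^a$ from the paths through a used arc $a$, scaling each to value 1. For unused arcs put $\phi^a=0$.

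Now take any solution of the system. Decompose each nonzero $\phi^j$ and $\phi^a$ into at most $m$ paths, and let $P_j$ and $P_a$ be paths of largest weight. Note that $P_a$ contains $a$.

Select the arcs of all $P_j$, and then repeatedly select the arcs of $P_a$ for every selected arc $a$. An arc first selected in round $i$ has $w_a\ge m^{-i}$, and there are at most $m$ rounds.

Send $d_j$ units along each $P_j$, and $l_a(x)$ units along $P_a$ for each selected $a$. The resulting flow is feasible. Each of these at most $2m$ path flows is coordinatewise at most $m^{m+1}y$, which proves the bound. □

**Proposition 2.** *For an acyclic network, $x\in X$ and $g\ge0$, a feasible flow of cost at most $m+1$ times the optimum can be found in polynomial time.*

*Proof.* Repeat the following steps while every sink with positive demand is reachable.

1. Remove all arcs that lie on no source–sink path.
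2. For each remaining arc $a$, send $l_a(x)$ units along a cheapest source–sink path through $a$. Let $\kappa_a$ be the cost of this path flow.
3. Add $d_j$ units along a cheapest path to each sink $j$ with $d_j>0$, and record the total flow.
4. Delete an arc with the largest $\kappa_a$.

Every recorded flow is feasible, and we return the cheapest one.

Let $y^*$ be optimal. Consider the first round in which Step 4 deletes an arc $a^*$ of its support. Such a round exists, because the procedure continues while that support is present, and Step 1 then removes none of its arcs.

The flow $y^*$ sends at least $l_{a^*}(x)$ units along paths through $a^*$. Hence $\kappa_a\le\kappa_{a^*}\le g^Ty^*$ for every remaining arc $a$. The flows of Step 3 cost at most $g^Ty^*$ in total. So the flow recorded in this round costs at most $(m+1)g^Ty^*$. □

## 5. Conclusion and Future Work

The compact second-stage formulation for the semi-continuous inflow set has an analogue for every acyclic network with a single sink. Once surplus can be discarded at a price, one customer is enough to rule out such formulations. For general inflow networks, the best worst-case factor achievable by cost-independent linear relaxations of polynomial size lies between $2^{m^{1/361}}$ and $2m^{m+2}$ for infinitely many $m$. A simple algorithm nevertheless achieves $m+1$.

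We did not optimize the exponent $1/361$, and its true value remains open. We also do not know whether small semidefinite relaxations can achieve a polynomial factor, or how the best factor depends on the number of layers.
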